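\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Lipschitz Stability of the Inverse Problem in Electrocardiographic Imaging under Reaction--Diffusion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrocardiographic imaging (ECGI) infers the electrical state of the heart from potentials on the skin. At a single instant, the heart-surface potential depends only logarithmically on the data, and the transmembrane potential inside the wall is not determined at all. We prove that the temporal structure of a heartbeat removes both defects. In the nonlinear pseudo-bidomain model with unequal anisotropy ratios, a recording on an arbitrarily small patch of the torso, during an arbitrarily short part of the activation, determines the transmembrane potential in the whole myocardium with Lipschitz stability. The initial state is unknown and need not be smooth. The heart is assumed to be known, nontrapping, of nonconstant wall thickness, and generic. Finitely many electrodes add an error that decays faster than any power of their number. As a consequence, the finite element minimizers of a nonconvex space--time energy converge to the true potential at a rate linear in the noise level and the mesh size.
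\end{abstract}

\section{Introduction}
Each heartbeat starts with a wave of depolarization that crosses the myocardium, and the treatment of an arrhythmia depends on knowing where this wave travels. Electrocardiographic imaging (ECGI) attempts to obtain this information from electrodes on the chest. Two obstacles stand in the way. Continuing the potential from the skin to the heart is an elliptic Cauchy problem, whose stability under smoothness bounds is only logarithmic~\cite{Al09,Be07}. Moreover, an infinite-dimensional space of transmembrane potentials produces no signal outside the heart~\cite{Bu10,Ka21}.

Since both obstacles concern a single instant, much effort has gone into using time. Haas et al.\ developed space--time total variation~\cite{Ha25} and a learned temporal Fields-of-Experts (FoE) prior~\cite{Ha26}; see~\cite{Ha26b,Ka26} for related regularizers. The experiments of~\cite{Ha26}, on beats generated by a Nagumo pseudo-bidomain model, show a gain over handcrafted priors. The analysis there proves that discrete minimizers approach continuous ones for convex priors, but does not bound their distance to the true potential. Data assimilation methods impose a reaction--diffusion model directly~\cite{Co15,Wa10}. All of these approaches raise the same question: how much of the ill-posedness can the dynamics remove?

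The available theory gives partial answers. Kalinin, Shlapunov, and Ushenin~\cite{Ka21} describe the static null space and give conditions for uniqueness in an evolutionary bidomain model with a linear reaction term. Lipschitz estimates for parabolic states and ionic parameters~\cite{Ab18,Fu96}, and the associated finite element bounds~\cite{Bu18}, use measurements in the domain of the parabolic equation, which here is the heart itself. The uniqueness theorem for the nonlinear monodomain model in~\cite{As24} uses the transmembrane potential on the heart surface. To our knowledge, no Lipschitz or H\"older estimate for the state of the nonlinear model from torso data alone has been proved.

In this work, we show that the dynamics make the problem Lipschitz stable. For the equations that generate the data of~\cite{Ha26}, under the geometric and generic conditions (A1)--(A4) below, Theorem~\ref{th:stability} gives
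\[
\max_{t_1\le t\le T}\norm{v(t)-\widetilde v(t)}_{H^2(\Omega_H)}\le C\norm{z-\widetilde z}_{L^2(\Sigma\times(t_0,t_1))}.
\]
Here $v,\widetilde v$ are the transmembrane potentials of two beats and $z,\widetilde z$ are their body-surface potentials. The set $\Sigma$ is any open patch of the torso, and $(t_0,t_1)$ is any window that ends before $v$ has activated the whole heart. The class of beats is infinite-dimensional, and $v$ and $\widetilde v$ need not be close. Theorem~\ref{th:fem} turns this into an error estimate for a nonconvex finite element reconstruction.

The mechanism is that diffusion damps high frequencies faster than the torso hides them, as in the method of Lebeau and Robbiano~\cite{Le95}. With unequal anisotropy, however, the heart-surface potential depends nonlocally on $v$, and we do not know the Cauchy data of $v$ that a Carleman estimate would require. We use a resolvent estimate instead. Such estimates control linear autonomous parabolic equations~\cite{Du12}. To reach the nonlinear equation, we apply ours along imaginary time, where the difference of two beats solves a Schr\"odinger equation and the Fourier argument of Burq and Zworski~\cite{Bu04} is available. Low frequencies are treated by compactness and uniqueness in the manner of~\cite{Ba92}. There the nonlinearity is essential, since it reveals the spatially constant mode that no electrode can see.

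We first state the model, the regularizer, and its discretization. We then prove stability and finally deduce convergence of the reconstructions.

\section{Methods}
This section fixes the forward model, the assumptions on the heart, and the regularizer.

\subsection{Forward Problem}
Let $\Omega_H\Subset\Omega\subset\R^d$, $d\in\{2,3\}$, be bounded connected smooth domains representing the myocardium and the body. Set $\Gamma=\partial\Omega$, $\Gamma_H=\partial\Omega_H$, and $\Omega_0=\Omega\setminus\overline\Omega_H$. We assume that $\Omega_0$ is connected, so the cavities communicate with the surrounding conductor. The outer normal is $\n$.

The transmembrane potential, scaled so that rest is $0$ and depolarization is $1$, solves
\begin{equation}\label{eq:mono}
\beta\big(\partial_tv+f(v)\big)=\dv(\G_m\nabla v)\ \text{ in }\Omega_H\times(0,\infty),\qquad \partial_\n v=0\ \text{ on }\Gamma_H .
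\end{equation}
Here $f(v)=\kappa v(v-v_{\rm th})(v-1)$ with $\kappa>0$ and $0<v_{\rm th}<1$, so that
\[
\alpha\coloneqq f'(1)>0,\qquad f''(1)\neq0 .
\]
The surface-to-volume ratio $\beta>0$ and the symmetric positive definite monodomain, intracellular, and extracellular tensors $\G_m,\G_i,\G_e$ are smooth on $\overline\Omega_H$. No relation between the three tensors is needed. We extend all four coefficients smoothly to $\R^d$, keeping them positive and constant outside a compact set.

The extracellular potential of $v\in H^1(\Omega_H)$ is the function $Ev\in H^1(\Omega_H)$ with zero integral such that
\begin{equation}\label{eq:extra}
\int_{\Omega_H}\G_b\nabla Ev\cdot\nabla\varphi\dx x=-\int_{\Omega_H}\G_i\nabla v\cdot\nabla\varphi\dx x\quad\forall\varphi\in H^1(\Omega_H),\qquad \G_b\coloneqq\G_i+\G_e .
\end{equation}
Its trace $Bv\coloneqq Ev|_{\Gamma_H}$ is the heart-surface potential. For $g\in H^{1/2}(\Gamma_H)$, let $Ag\coloneqq U|_\Gamma$, where
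\begin{equation}\label{eq:torso}
\dv(\sigma\nabla U)=0\ \text{ in }\Omega_0,\qquad \sigma\nabla U\cdot\n=0\ \text{ on }\Gamma,\qquad U=g\ \text{ on }\Gamma_H .
\end{equation}
The forward operator is $\Obs\coloneqq AB\colon H^1(\Omega_H)\to H^{1/2}(\Gamma)$. It is bounded and annihilates constants.

Measurements are taken on a nonempty open set $\Sigma\subset\Gamma$. The tensor $\sigma$ is symmetric, bounded, and uniformly elliptic. We require it to be smooth only on the closure of a connected open set $\Omega_1\subset\Omega_0$ that contains all points of $\Omega_0$ near $\Gamma_H$ and near some point of $\Sigma$. Lungs and bones are therefore allowed.

We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega_H;\beta\dx x)$, and $(\cdot,\cdot)$ for unweighted inner products. Spaces are complexified when needed. We split $v=v^0+v^\perp$, where $v^0$ is the weighted mean. Under (A1) below, the operator
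\[
L\coloneqq-\beta^{-1}\dv(\G_m\nabla\,\cdot\,),\qquad \Dom\coloneqq\{v\in H^2(\Omega_H):\partial_\n v=0\text{ on }\Gamma_H\},
\]
is self-adjoint and nonnegative on $\Dom$, with compact resolvent. Its kernel consists of the constants.

\subsection{Inverse Problem}
Fix times $0<t_0<t_1<T$ and a level $v_*\in(v_{\rm th},1)$. Time zero is the end of the unknown stimulus, and $(t_0,t_1)$ is the recording window.

\begin{definition}[Beat]
A \emph{beat} is a solution of \eqref{eq:mono} with $0\le v\le1$ and $v(\cdot,T)\ge v_*$. It is \emph{in progress} if $\min v(\cdot,t_1)\le v_{\rm th}$.
\end{definition}

Thus a beat activates the whole heart by time $T$. Nothing else is assumed about its initial state, which may be a merely measurable function with values in $[0,1]$.

Only differences of potentials can be measured. For a surface $S$, we therefore set $[g]_S\coloneqq\min_c\norm{g-c}_{L^2(S)}$, and we call $v$ \emph{silent} if $[\Obs v]_\Sigma=0$. An electrode system of resolution $\eta\in[0,1]$ is a seminorm $|\cdot|_\eta$ on $L^2(\Gamma)$ such that, with a fixed constant $C_\Sigma$,
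\begin{equation}\label{eq:electrodes}
C_\Sigma^{-1}|z|_\eta\le[z]_\Sigma\le C_\Sigma\big(|z|_\eta+\eta\norm{z}_{H^{1/2}(\Gamma)}\big).
\end{equation}
The full patch corresponds to $|z|_0=[z]_\Sigma$. For finitely many electrodes, divide $\Sigma$ into $N_\Sigma$ cells of diameter $O(N_\Sigma^{-1/(d-1)})$, each containing an electrode $\Sigma_i$ of measure at least $c/N_\Sigma$. Let $z_i$ be the mean of $z$ on $\Sigma_i$ and $|z|_\eta^2=\min_{c'}N_\Sigma^{-1}\sum_i|z_i-c'|^2$. Jensen's inequality and the double-integral form of the $H^{1/2}$-seminorm give \eqref{eq:electrodes} with $\eta=N_\Sigma^{-1/(2d-2)}$.

Set $\G\coloneqq\G_m/\beta$. Geodesics refer to the metric $\G^{-1}$, which is the travel-time metric of the eikonal model. We assume the following.
\begin{itemize}
\item[(A1)] On $\Gamma_H$, the normal $\n$ is an eigenvector of $\G_m$, $\G_i$, and $\G_e$.
\item[(A2)] Every geodesic leaves $\overline\Omega_H$, and none has contact of infinite order with $\Gamma_H$.
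\item[(A3)] Some geodesic starts on $\Gamma_H$ in the direction $-\n$ and reaches the exterior of $\overline\Omega_H$ without meeting $\Gamma_H$ orthogonally again.
\item[(A4)] No eigenfunction of $L$ with positive eigenvalue is silent, and no two positive eigenvalues differ by $\alpha$.
\end{itemize}
For transversely isotropic tissue, (A1) holds when the fibers are tangent to the wall. By the first variation of length, (A3) can fail only if all normal chords have equal length, that is, if the wall has constant thickness. Conditions (A2) and (A3) persist under small smooth perturbations of $\beta$. Proposition~\ref{pro:generic} shows that (A4) is generic.

\begin{remark}
Rotate a noncircular ellipse about a disjoint axis in its plane to obtain a ventricular wall. Take circumferential fibers, constant $\beta$, and arbitrary constant longitudinal and transverse conductivities. In cylindrical coordinates, the metric is a multiple of $\mathrm{d}r^2+c^2r^2\mathrm{d}\varphi^2+\mathrm{d}x_3^2$. Hence $r^2+x_3^2$ has constant positive second derivative along each geodesic, and (A2) follows by analyticity. Normal geodesics are straight lines in meridian planes, which gives (A3). Condition (A1) is immediate.

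Some assumption on the heart is unavoidable: in a ball with constant isotropic coefficients, every radial beat is silent at all times. For constant isotropic coefficients, silent eigenfunctions are Neumann eigenfunctions that are constant on the boundary, as in the Pompeiu--Schiffer problem~\cite{Be80}.
\end{remark}

\subsection{Spatiotemporal Regularizer}
Let $\T\coloneqq(t_0/2,T)$. The FoE energies of~\cite{Ha26} are bounded by a multiple of the squared $L^2(\T;H^1(\Gamma_H))$-norm, so their positive sublevel sets contain balls of that space. Since $A$ extends boundedly from every $H^{-s}(\Gamma_H)$ to $L^2(\Gamma)$, no H\"older stability holds on these sets. We retain the form of an integral of pointwise potentials, but choose the potentials to vanish on the dynamics. For a potential $V$ and a current $\mathbf j$ in the myocardium, let
\[
R(V,\mathbf j)\coloneqq\int_{\Omega_H\times\T}\big|\beta(\partial_tV+f(V))-\dv\mathbf j\big|^2+|\mathbf j-\G_m\nabla V|^2\dx(x,t)+\int_{\Gamma_H\times\T}|\mathbf j\cdot\n|^2\dx S\dx t .
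\]
Given data $z\in L^2(\Gamma\times(t_0,t_1))$, the energy is
\begin{equation}\label{eq:energy}
\mathcal J(V,\mathbf j)\coloneqq\int_{t_0}^{t_1}|\Obs V-z|_\eta^2\dx t+R(V,\mathbf j).
\end{equation}
A pair is \emph{admissible} if $V\in H^1(\Omega_H\times\T)$, $\mathbf j\in L^2(\T;H^1(\Omega_H))^d$, $0\le V\le1$, and $V(\cdot,T)\ge v_*$. The energy is nonconvex and has no parameter that must be adapted to the noise.

\section{Finite Element Discretization}
We take continuous piecewise affine functions on quasi-uniform simplicial meshes of size $h$ and lift them to $\Omega_H$ as in~\cite{El13}. Let $\mathcal V_h$ be the tensor product of this space with the continuous piecewise affine functions on a uniform grid of $\T$ with step $O(h)$. Spatial nodal interpolation $I_h$ preserves pointwise bounds and satisfies~\cite{El13}
\begin{equation}\label{eq:interp}
\norm{y-I_hy}_{H^1(\Omega_H)}\le Ch\norm{y}_{H^2(\Omega_H)} .
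\end{equation}
The discrete problem is to minimize \eqref{eq:energy} over the admissible pairs in $\mathcal V_h\times\mathcal V_h^d$, with the integrals and $\Obs$ evaluated exactly. Admissibility is a box constraint on the nodal values of $V$. A minimizer exists because this box is compact and $\mathcal J$ is continuous and coercive in $\mathbf j$.

\section{Stability}
We assume (A1)--(A3) throughout and indicate where (A4) is used. Constants $c,C>0$ may depend on the fixed data of the model, including $t_0,t_1,T,v_*$, and $C_\Sigma$. They do not depend on the beats, on $\eta$, or on $h$.

\subsection{Attenuation in the Torso}
We first quantify how much of a heart-surface potential reaches the skin. Estimates of this kind are known for the Laplacian~\cite{Ph03}. We prove the form needed here with a frequency function as in~\cite{Ga86}.

\begin{lemma}\label{lem:torso}
Every nonconstant $g\in H^{3/2}(\Gamma_H)$ satisfies
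\[
[Ag]_\Sigma\ge[g]_{\Gamma_H}\exp\Big(-C\big(\norm{g}_{H^{3/2}(\Gamma_H)}/[g]_{\Gamma_H}\big)^{2/3}\Big).
\]
\end{lemma}
\begin{proof}
Let $U$ solve \eqref{eq:torso} and set $F=\norm{g}^2_{H^{1/2}}/\norm{g}^2_{L^2}\ge1$. Let $r$ be the distance to $\Gamma_H$ in the metric $\sigma^{-1}$. It is smooth on a collar $\{0\le r\le2r_0\}$, where $X=\sigma\nabla r\cdot\nabla$ satisfies $Xr=1$. Integrals over $\{r=s\}$ are taken with the measure $\mathrm{d}S/|\nabla r|$. For $0<s\le r_0$, define
\[
I(s)=\int_{r=s}|U|^2,\qquad D(s)=\int_{\Omega_0\setminus\{r\le s\}}\sigma\nabla U\cdot\nabla\overline U\dx x=-\re\int_{r=s}\overline U\,XU .
\]
Then $I'=-2D+O(I)$. Let $Y$ be a smooth field supported in the collar that equals $X$ for $r\le r_0$. The divergence of $(\sigma\nabla U\cdot\nabla\overline U)Y-2\re(\overline{YU}\sigma\nabla U)$ is $O(|\nabla U|^2)$. Integrating it over $\{r>s\}$ gives
\[
-D'=2\int_{r=s}|XU|^2+O(D).
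\]
By the Cauchy--Schwarz inequality, $(D/I)'\le CD/I$ as long as $I>0$. Since $D(0)/I(0)\le CF$, it follows that $I(s)\ge e^{-CF}I(0)$ on $[0,r_0]$.

We now use interior stability for the Cauchy problem~\cite[Theorem 1.7]{Al09}. For a solution in a connected domain with Lipschitz coefficients, the $L^2$-norm on a compact subset is at most $C\epsilon^\vartheta(\epsilon+\norm{U}_{L^2})^{1-\vartheta}$ for some $\vartheta\in(0,1)$. Here $\epsilon$ is the $H^{1/2}\times H^{-1/2}$-norm of the Cauchy data on an open Lipschitz part of the boundary. We apply this in $\Omega_1$ on a small part of $\Sigma$. There the Neumann datum vanishes, and local regularity bounds the $H^1$-norm of the trace by $C\norm{U}_{H^1(\Omega_0)}$. By interpolation, with a smaller $\vartheta$,
\[
e^{-CF}\norm{g}_{L^2}\le\norm{U}_{L^2(r_0/2<r<r_0)}\le C\norm{Ag}_{L^2(\Sigma)}^{\vartheta}\norm{g}_{H^{1/2}}^{1-\vartheta}.
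\]
Hence $\norm{Ag}_{L^2(\Sigma)}\ge e^{-CF}\norm{g}_{L^2}$, and $F\le C(\norm{g}_{H^{3/2}}/\norm{g}_{L^2})^{2/3}$. Finally, apply this to $g-c$, where $c$ is the mean of $Ag$ on $\Sigma$. The claim follows from $\norm{g-c}_{L^2}\ge[g]_{\Gamma_H}$ and $\norm{g-c}_{H^{3/2}}\le C\norm{g}_{H^{3/2}}$.
\end{proof}

\subsection{Visibility of High Frequencies}
For a tensor $\mathbf P$, write $L_{\mathbf P}=-\dv(\mathbf P\nabla\,\cdot\,)$. The next lemma shows that the nonlocal operator $E$ nearly commutes with the diffusion.

\begin{lemma}\label{lem:comm}
For $v\in\Dom$, we have $Ev\in\Dom$, $\norm{Ev}_{H^j}\le C\norm{v}_{H^j}$ for $j=0,1,2$, and $\norm{v^\perp}\le C\norm{Ev}$. Moreover, uniformly in $\lambda\in\R$,
\begin{equation}\label{eq:comm}
\norm{(L_\G-\lambda)Ev}\le C\big(\norm{(L-\lambda)v}+\norm{v}_{H^1}\big).
\end{equation}
\end{lemma}
\begin{proof}
By (A1) and elliptic regularity, $L_{\G_b}$ and $L_{\G_i}$ are isomorphisms from $\Dom$ modulo constants onto the $L^2$-functions with zero integral. The first assertions follow from \eqref{eq:extra}, from $L_{\G_b}Ev=-L_{\G_i}v$, and from
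\[
(Ev,L_{\G_b}\varphi)=-(v,L_{\G_i}\varphi)\qquad\forall\varphi\in\Dom .
\]

Let $\mathbf P,\mathbf Q$ be smooth symmetric tensors with $\mathbf P\n=p\n$ and $\mathbf Q\n=q\n$ on $\Gamma_H$. We claim that
\begin{equation}\label{eq:form}
|(L_{\mathbf P}\varphi,L_{\mathbf Q}y)-(L_{\mathbf Q}\varphi,L_{\mathbf P}y)|\le C\norm{\varphi}_{H^2}\norm{y}_{H^1}\qquad\forall\varphi,y\in\Dom .
\end{equation}
By density, we may take $\varphi,y$ smooth and real. Integration by parts turns the difference into
\[
\int_{\Omega_H}(\mathbf Q\nabla L_{\mathbf P}\varphi-\mathbf P\nabla L_{\mathbf Q}\varphi)\cdot\nabla y\dx x .
\]
Up to terms with at most two derivatives of $\varphi$, the bracket is minus the row-wise divergence of the antisymmetric matrix $\mathbf M=\mathbf Q\nabla^2\varphi\,\mathbf P-\mathbf P\nabla^2\varphi\,\mathbf Q$. Since $\mathbf M:\nabla^2y=0$, a second integration by parts leaves only $\int_{\Gamma_H}\mathbf M\n\cdot\nabla y\dx S$ to be estimated.

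We have $\mathbf M\n=(p\mathbf Q-q\mathbf P)\nabla^2\varphi\,\n$, and $p\mathbf Q-q\mathbf P$ annihilates $\n$. Differentiating $\partial_\n\varphi=0$ along $\Gamma_H$ shows that the tangential part of $\nabla^2\varphi\,\n$ is a smooth matrix times $\nabla_{\Gamma_H}\varphi$. As $\nabla y$ is tangential, the boundary integral is bounded by $C\norm{\varphi}_{H^{3/2}(\Gamma_H)}\norm{y}_{H^{1/2}(\Gamma_H)}$. This proves \eqref{eq:form}.

Using \eqref{eq:form} twice, we obtain, up to errors $O(\norm{v}_{H^1}\norm{\varphi}_{H^2})$,
\[
((L_\G-\lambda)Ev,L_{\G_b}\varphi)\approx(L_{\G_b}Ev,(L_\G-\lambda)\varphi)=-(L_{\G_i}v,(L_\G-\lambda)\varphi)\approx-((L_\G-\lambda)v,L_{\G_i}\varphi).
\]
Choose $\varphi$ with zero integral and $L_{\G_b}\varphi=(L_\G-\lambda)Ev$. Since $L-L_\G$ has order one, \eqref{eq:comm} follows.
\end{proof}

Next, we prove that approximate eigenfunctions are visible on the heart surface. The argument by contradiction with semiclassical measures follows~\cite{Bu02}. The additional difficulty is that potentials are known only up to a constant, which is where (A3) enters.

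\begin{proposition}[Resolvent estimate]\label{pro:resolvent}
There is $\lambda_0>0$ such that for all $\lambda\ge\lambda_0$ and $v\in\Dom$,
\begin{equation}\label{eq:resolvent}
\norm{v}\le C\lambda^{-1/2}\norm{(L-\lambda)v}+C\lambda^{1/4}[Bv]_{\Gamma_H}.
\end{equation}
\end{proposition}
\begin{proof}
Otherwise, along a sequence $\hbar=\lambda^{-1/2}\to0$, there are $v\in\Dom$ and constants $c_\hbar\to c_0$ with
\begin{equation}\label{eq:contra}
\norm{v}+|c_\hbar|=1,\qquad\norm{(\hbar^2L-1)v}=o(\hbar),\qquad\norm{Bv-c_\hbar}_{L^2(\Gamma_H)}=o(\hbar^{1/2}).
\end{equation}
In particular, $\norm{v}_{H^1}=O(\hbar^{-1})$ and $v^0\to0$. Let $P=\hbar^2L_\G-1$, with symbol $p(x,\xi)=\G\xi\cdot\xi-1$ and Hamiltonian field $H_p$. By Lemma~\ref{lem:comm}, $\Psi=Ev$ satisfies $\norm{P\Psi}=O(\hbar)$.

Let $\varrho$ be a smooth function that is positive exactly in $\Omega_H$ and equals the signed geodesic distance to $\Gamma_H$ on a collar $\{|\varrho|\le2\varrho_0\}$. Choose $\chi\in C_c^\infty(-2\varrho_0,2\varrho_0)$ with $\chi=1$ on $[-\varrho_0,\varrho_0]$, and set
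\[
Z=\chi(\varrho)\cos(\varrho/\hbar),\qquad\widetilde\Psi=\Psi-c_\hbar Z\qquad\text{in }\Omega_H .
\]
Then $Z\in\Dom$, $Z=1$ on $\Gamma_H$, and $\norm{PZ}=O(\hbar)$ because $\G\nabla\varrho\cdot\nabla\varrho=1$ on the collar.

Extend $\Psi,\widetilde\Psi,Z$ by zero. Along a subsequence, they have semiclassical measures $\mu,\widetilde\mu,\mu_Z$ on $\R^{2d}$; see~\cite[Chapter 5]{Zw12}. For instance, $(a^w\Psi,\Psi)\to\int a\dx\mu$ for $a\in C_c^\infty(\R^{2d})$, where $a^w=a^w(x,\hbar D)$ is the Weyl quantization. All three measures are supported over $\overline\Omega_H$, and
\begin{equation}\label{eq:muZ}
\mu_Z=\tfrac14\mathbf 1_{\Omega_H}\chi(\varrho)^2\dx x\otimes(\delta_{\xi=\nabla\varrho}+\delta_{\xi=-\nabla\varrho}).
\end{equation}

\emph{Step 1: $\widetilde\mu$ does not charge the boundary.}
The function $\widetilde\Psi|_{\Omega_H}$ has zero normal derivative and a trace of size $o(\hbar^{1/2})$. Green's formula and the trace inequality $\norm{\hbar\nabla\varphi}_{L^2(\Gamma_H)}\le C\hbar^{-1/2}\norm{(1-\hbar^2\Delta)\varphi}_{L^2}$ give, on $\R^d$,
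\[
|(P\widetilde\Psi,\varphi)|\le C\hbar\norm{\varphi}_{L^2}+o(\hbar)\norm{(1-\hbar^2\Delta)\varphi}_{L^2}.
\]
Take $\varphi=a^w\widetilde\Psi$ with real $a$. This shows first that $\widetilde\mu$ is supported in $\{p=0\}$, and hence has compact support. Taking the imaginary part and dividing by $\hbar$, the commutator formula gives $|\int H_pa\dx\widetilde\mu|\le C\norm{a}_{L^2(\widetilde\mu)}$. Thus there is $b\in L^2(\widetilde\mu)$ such that
\begin{equation}\label{eq:transport}
\int H_pa\dx\widetilde\mu=\int ab\dx\widetilde\mu\qquad\forall a\in C^\infty(\R^{2d}).
\end{equation}
Fix $\zeta\in C_c^\infty(-1,2)$ with $\zeta'=-1$ on $[0,1]$ and $\zeta'\le0$ on $[0,2]$. For smooth real $g$, insert $\tau\zeta(g/\tau)H_pg$ into \eqref{eq:transport} and let $\tau\to0$. We obtain $\int_{g=0}(H_pg)^2\dx\widetilde\mu=0$. By (A2), the set $\{\varrho=p=0\}$ is covered by the sets $\{H_p^j\varrho=0,\ H_p^{j+1}\varrho\ne0\}$, $j\ge0$. Hence $\widetilde\mu(\{\varrho=0\})=0$. The same test function with $g=\varrho$ now yields
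\begin{equation}\label{eq:thin}
\int_{0<\varrho<\tau}(H_p\varrho)^2\dx\widetilde\mu\le C\tau\int_{0\le\varrho\le2\tau}(1+|b|)\dx\widetilde\mu=o(\tau).
\end{equation}

\emph{Step 2: propagation.}
By \eqref{eq:contra} and the commutator formula, the measure of $\beta^{1/2}v$ over $\Omega_H$ is supported in $\{p=0\}$ and annihilated by $H_p$. Since $L_{\G_b}\Psi=-L_{\G_i}v$, this measure equals $m\mu$, where
\[
m=\beta\,(\G_b\xi\cdot\xi)^2/(\G_i\xi\cdot\xi)^2
\]
is smooth and positive near $\{p=0\}\supset\operatorname{supp}\mu$. Thus $H_p(m\mu)=0$ outside $\{\varrho=0\}$. On an open set where $\mu=\widetilde\mu$, \eqref{eq:transport} shows that $H_p(m\mu)$ is absolutely continuous with respect to $\widetilde\mu$. By Step~1, it vanishes on that whole set.

Let $\mathcal N=\{(x,\pm\nabla\varrho(x)):x\in\Gamma_H\}$. By \eqref{eq:muZ}, $\mu=\widetilde\mu$ near every point of $\{\varrho=0\}\setminus\mathcal N$. Therefore the support of $\mu$ is invariant under the flow of $H_p$ in $\R^{2d}\setminus\mathcal N$.

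\emph{Step 3: the constant vanishes.}
By (A3) and continuity of the flow, there is a nonempty open set $\Gamma'\subset\Gamma_H$ such that the trajectories from $(x,\nabla\varrho(x))$, $x\in\Gamma'$, reach the exterior without returning to $\mathcal N$. While they cross $\{0<\varrho<\varrho_0\}$, they lie on the graph $\xi=\nabla\varrho$, where $H_p\varrho=2$. By Step~2, $\mu$ vanishes near this part of the graph, so $\widetilde\mu=|c_0|^2\mu_Z$ there. By \eqref{eq:muZ}, the left side of \eqref{eq:thin} is at least $c|c_0|^2\tau$. Hence $c_0=0$.

Consequently, $\mu=\widetilde\mu$ everywhere, and Step~2 makes the support of $\mu$ invariant under the full flow. By (A2), $\mu=0$. Extension by zero is bounded on $H^{1/4}$, so $\norm{\Psi}_{H^{1/4}(\R^d)}=O(\hbar^{-1/4})$ and no mass escapes to infinite frequency. Thus $\norm{\Psi}\to0$. Lemma~\ref{lem:comm} gives $\norm{v}\to0$, which contradicts \eqref{eq:contra}.
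\end{proof}

\subsection{Complex Time}
We recall the analyticity of solutions in time.

\begin{lemma}\label{lem:analytic}
For every $t_*>0$, there is $r_*>0$ such that all solutions of \eqref{eq:mono} with values in $[0,1]$ extend to uniformly bounded holomorphic $\Dom$-valued functions on $\{\re t>t_*,\ |\im t|<r_*\}$.
\end{lemma}
\begin{proof}
Since $f(v)$ is bounded, Duhamel's formula bounds $v$ in $H^1$ for $t\ge t_*/4$. Then $f(v)$ is bounded in $H^1$, and the same formula bounds $v$ in $\Dom$ for $t\ge t_*/2$. The space $\Dom$ is an algebra because $d\le3$, and $e^{-\tau L}$ is holomorphic and uniformly bounded on $\Dom$ for $\re\tau>0$. Hence Picard iteration for
\[
v(s+\tau)=e^{-\tau L}v(s)-\int_0^\tau e^{-(\tau-\tau')L}f(v(s+\tau'))\dx\tau'
\]
converges on a half-disc in $\{\re\tau>0\}$ whose radius is independent of $v$ and of $s\ge t_*/2$. These extensions agree on overlaps and cover the required strip.
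\end{proof}

The difference $w=v-\widetilde v$ of two such solutions satisfies
\begin{equation}\label{eq:difference}
w'+Lw+qw=0,\qquad q=\int_0^1f'\big(sv+(1-s)\widetilde v\big)\dx s .
\end{equation}
Thus, on the strip and with a uniform constant $M$,
\begin{equation}\label{eq:ineq}
\norm{w'+Lw}\le M\norm{w}.
\end{equation}
For any holomorphic $\Dom$-valued $w$ satisfying \eqref{eq:ineq}, differentiation of $\norm{w}^2$, Cauchy's estimate, and elliptic regularity give
\begin{equation}\label{eq:basic}
\norm{w(t+\tau)}\le e^{M|\tau|}\norm{w(t)}\quad(\re\tau\ge0),\qquad
\norm{w(t)}_{H^2}\le\frac C\rho\max_{|t'-t|\le\rho}\norm{w(t')}\quad(\rho\le1),
\end{equation}
whenever the points involved lie in the strip. The following alternative is the central step: either $w$ decays at a controlled rate, or it is controlled by the torso data.

\begin{proposition}\label{pro:alternative}
Let $0<\ell\le1$ and $M>0$. There are constants $K$, $C$, and $C_k$ such that every holomorphic $\Dom$-valued $w$ satisfying \eqref{eq:ineq} on $\{\re t>-\ell,\ |\im t|<\ell\}$ has at least one of the following properties:
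\begin{enumerate}
\item[(a)] $\norm{w(t)}\le\exp(Kt^{-6})\norm{w(\ell)}$ for all $0<t\le\ell$.
\item[(b)] $\norm{w(\ell)}\le C\big(\int_0^\ell|\Obs w|_\eta^2\dx t\big)^{1/2}+C_k\eta^k\max_{[0,\ell]}\norm{w}$ for all $k\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume $w\not\equiv0$. Set $\omega(t)=Kt^{-6}$, and let $s$ maximize $e^{-\omega(t)}\norm{w(t)}$ on $(0,\ell]$. If $s=\ell$, then (a) holds. Otherwise, normalize $\norm{w(s)}=1$ and set
\[
\Lambda=-\omega'(s)=6Ks^{-7},\qquad r=\Theta\Lambda^{-1/2}=\Theta(6K)^{-1/2}s^{7/2}.
\]
We choose first $\Theta$ and then $K\ge1$ large. The constants in Steps 1 and 2 depend on neither. In particular, $\Lambda$ is as large and $r/s$ as small as we wish.

\emph{Step 1: localization in frequency.}
Maximality gives $\norm{w(t)}\le\exp(2^7\Lambda(s-t))$ for $s/2\le t\le s$. By \eqref{eq:basic} with $\rho=1/\Lambda$,
\begin{equation}\label{eq:growth}
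\norm{w(t)}+\Lambda^{-1}\norm{w(t)}_{H^2}\le Ce^{C\Lambda|\re t-s|}\qquad\text{for }|t-s|\le s/4 .
\end{equation}
At the interior maximum, $(\log\norm{w})'(s)=-\Lambda$. Hence $\langle Lw(s),w(s)\rangle\ge\Lambda-M\ge3\Lambda/4$, while $\norm{Lw(s)}\le C_0\Lambda$ by \eqref{eq:growth}. Let $\Pi$ be the spectral projection of $L$ onto $[\Lambda/4,C_1\Lambda]$, where $C_1=4C_0^2$. The spectrum below and the spectrum above this interval each contribute at most $\Lambda/4$ to $\langle Lw(s),w(s)\rangle$. Therefore $\norm{\Pi w(s)}^2\ge1/(4C_1)$. Since $|\partial_y\norm{\Pi w(s+iy)}^2|\le2M\norm{w(s+iy)}^2$ and $r$ is small,
\begin{equation}\label{eq:mass}
\norm{\Pi w(s+iy)}\ge c\qquad\text{for }|y|\le r .
\end{equation}

\emph{Step 2: visibility at a complex time.}
Fix a nonzero $\chi\in C_c^\infty(-1,1)$ and define
\[
W(\lambda)=\int_\R e^{i\lambda y}\chi(y/r)\,w(s+iy)\dx y .
\]
Integration by parts yields
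\[
(L-\lambda)W(\lambda)=\int_\R e^{i\lambda y}\Big(\chi(y/r)(w'+Lw)(s+iy)-\frac ir\chi'(y/r)w(s+iy)\Big)\dx y .
\]
By Plancherel's theorem, $\int_\R\norm{(L-\lambda)W}^2\dx\lambda\le C/r$. For $\lambda\in[\Lambda/8,2C_1\Lambda]$, we bound $\norm{\Pi W}$ by \eqref{eq:resolvent}. For all other $\lambda$, the spectral theorem gives $\norm{\Pi W}\le8\Lambda^{-1}\norm{(L-\lambda)W}$. Using \eqref{eq:mass} and Plancherel's theorem again,
\[
cr\le\int_\R\norm{\Pi W}^2\dx\lambda\le\frac{C}{\Lambda r}+C\Lambda^{1/2}r\max_{|y|\le r}[Bw(s+iy)]_{\Gamma_H}^2 .
\]
Since $1/(\Lambda r)=r/\Theta^2$, we can fix $\Theta$ so that the first term on the right is absorbed. Then $[Bw(s+iy)]_{\Gamma_H}\ge c\Lambda^{-1/4}$ for some $|y|\le r$. Also, $\norm{Bw(s+iy)}_{H^{3/2}}\le C\Lambda$ by \eqref{eq:growth} and Lemma~\ref{lem:comm}. Lemma~\ref{lem:torso} implies
\begin{equation}\label{eq:complex}
[\Obs w(s+iy)]_\Sigma\ge\exp(-C\Lambda^{5/6}).
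\end{equation}

\emph{Step 3: return to real time.}
On the disc $|t-s|\le2r$, \eqref{eq:growth} gives $\norm{w}_{H^2}\le\exp(C\Lambda^{1/2})$, and $\log[\Obs w]_\Sigma$ is subharmonic. Slit the disc along $[s-r,s]$. By scaling, the harmonic measure of the slit at $s+iy$, $|y|\le r$, is bounded below by a positive absolute constant. The two-constants theorem and \eqref{eq:complex} give
\[
\max_{[s-r,s]}[\Obs w]_\Sigma\ge\exp(-C\Lambda^{5/6}).
\]
By Cauchy's estimate, $[\Obs w]_\Sigma$ has Lipschitz constant at most $\exp(C\Lambda^{1/2})$ on the slit. Hence its $L^2(s-r,s)$-norm has a lower bound of the same form. We apply \eqref{eq:electrodes} and undo the normalization to find
\[
\norm{w(s)}\le Q\big(\mathsf d+\eta\norm{w(s)}\big),\qquad Q=\exp(C\Lambda^{5/6}),\qquad\mathsf d^2=\int_0^\ell|\Obs w|_\eta^2\dx t .
\]
Distinguishing the cases $2Q\eta\le1$ and $2Q\eta>1$, we get $\norm{w(s)}\le2Q\mathsf d+(2Q\eta)^k\norm{w(s)}$. Finally, maximality gives
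\[
\norm{w(\ell)}\le e^{\omega(\ell)}e^{-\omega(s)}\norm{w(s)},\qquad\omega(s)\ge(\Lambda/6)^{6/7}.
\]
Since $6/7>5/6$, the product $Q^ke^{-\omega(s)}$ is bounded independently of $\Lambda$ for each $k$. This proves (b).
\end{proof}

\subsection{Silent Solutions}
It remains to treat alternative (a). For this, we identify solutions by their behavior as $t\to\infty$. The next lemma is a classical consequence of the Dirichlet quotient method~\cite{Ag67,Fo84}.

\begin{lemma}\label{lem:asymptotics}
Let $\mathcal A\ge0$ be self-adjoint with compact resolvent on a real Hilbert space. Let $y\in C^1([\tau,\infty);D(\mathcal A))$ satisfy $y(\tau)\ne0$ and $\norm{y'+\mathcal Ay}\le Ce^{-\epsilon t}\norm{y}$ with $\epsilon>0$. Then there are an eigenvalue $\nu$, an associated eigenvector $\psi\ne0$, and $\epsilon'>0$ such that $e^{\nu t}y(t)=\psi+O(e^{-\epsilon't})$. Moreover, $e^{\nu t}y(t)\rightharpoonup\psi$ in $D(\mathcal A^{1/2})$.
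\end{lemma}
\begin{proof}
Put $g=y'+\mathcal Ay$ and $N=\langle\mathcal Ay,y\rangle/\norm{y}^2$. As long as $y\ne0$,
\[
N'\norm{y}^2=-2\norm{(\mathcal A-N)y}^2+2\langle(\mathcal A-N)y,g\rangle\le\tfrac12\norm{g}^2 .
\]
Thus $N$ is bounded, and so is $(\log\norm{y})'$. Hence $y$ never vanishes, and $\nu=\sup\{a:\norm{y}=O(e^{-at})\}$ is finite.

Choose $0<\epsilon'<\epsilon$ such that $(\nu,\nu+\epsilon']$ contains no eigenvalue. Then $g=O(e^{-(\nu+\epsilon')t})$. By Duhamel's formula, the spectral part of $y$ above $\nu$ is $O(e^{-(\nu+\epsilon')t})$. Its part at an eigenvalue $\lambda\le\nu$ is $e^{-\lambda t}\psi_\lambda+O(e^{-(\nu+\epsilon')t})$. By the definition of $\nu$, we have $\psi_\lambda=0$ for $\lambda<\nu$, and $\nu$ is an eigenvalue with $\psi_\nu\ne0$. The weak convergence follows from the bound on $N$.
\end{proof}

The following statement contains both uniqueness and, for $\widetilde v=v$, uniqueness for the linearized problem.

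\begin{proposition}\label{pro:silent}
Assume (A4). Let $v,\widetilde v$ be beats such that $v$ is in progress and $v-\widetilde v$ is silent for $t\ge\tau>0$. Let $q$ be as in \eqref{eq:difference}. If a real $w\in C^1([\tau,\infty);\Dom)$ solves $w'+Lw+qw=0$ and is silent for $t\ge\tau$, then $w(\tau)=0$.
\end{proposition}
\begin{proof}
The silent functions form a weakly closed subspace of $H^1(\Omega_H)$ that contains the constants. Below, $\epsilon>0$ may decrease from line to line. Comparison with the spatially constant solution that equals $v_*$ at time $T$ shows that $1-v$, $1-\widetilde v$, and $q-\alpha$ are $O(e^{-\alpha t})$ in $L^\infty$.

\emph{Step 1: the leading mode of the beats.}
We have $v^\perp(t_1)\ne0$, because a constant state at or below $v_{\rm th}$ never reaches $v_*$. Furthermore,
\[
(\partial_t+L+\alpha)v^\perp=-\big(f(v)-f(v^0)-\alpha v^\perp\big)^\perp=O\big(e^{-\alpha t}\norm{v^\perp}\big).
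\]
Lemma~\ref{lem:asymptotics}, applied to $e^{\alpha t}v^\perp$, gives an eigenpair $(\lambda,\phi)$ of $L$ with $\lambda>0$ such that
\[
v^\perp=a(t)\big(\phi+O(e^{-\epsilon t})\big),\qquad a(t)\coloneqq e^{-(\lambda+\alpha)t}.
\]
Since $\phi$ is not silent, $\widetilde v^\perp$ does not vanish identically for large $t$. It therefore has a corresponding eigenpair $(\widetilde\lambda,\widetilde\phi)$. The limit of $e^{(\min\{\lambda,\widetilde\lambda\}+\alpha)t}(v^\perp-\widetilde v^\perp)$ is silent, so (A4) forces $\widetilde\lambda=\lambda$ and $\widetilde\phi=\phi$. As a function of $(v,\widetilde v)$, the polynomial $q$ has both partial derivatives equal to $f''(1)/2$ at $(1,1)$. Expanding it about $(v^0,\widetilde v^0)$, we obtain in $L^2$
\begin{equation}\label{eq:qperp}
q^\perp=a(t)\big(f''(1)\phi+O(e^{-\epsilon t})\big).
\end{equation}

\emph{Step 2: the leading mode of $w$ is constant.}
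Suppose $w(\tau)\ne0$ and set $u=w\exp\int_\tau^tq^0$. Then $u$ is silent and $u'+Lu+q^\perp u=0$, where $\norm{q^\perp}_{L^\infty}=O(e^{-\alpha t})$. The eigenfunction provided by Lemma~\ref{lem:asymptotics} is silent. By (A4), it is a constant $\gamma\ne0$, so $u=\gamma+O(e^{-\epsilon t})$.

\emph{Step 3: the nonlinearity reveals the constant.}
By \eqref{eq:qperp},
\[
(\partial_t+L)u^\perp=-u^0q^\perp-(q^\perp u^\perp)^\perp=-\gamma f''(1)a\phi+O\big(e^{-\epsilon t}(a+\norm{u^\perp})\big).
\]
Set $\gamma'=\gamma f''(1)/\alpha\ne0$ and $y=u^\perp-\gamma'a\phi$. Since $(\partial_t+L)(a\phi)=-\alpha a\phi$, we have
\[
\norm{y'+Ly}\le Ce^{-\epsilon t}(a+\norm{y}),\qquad a'+(\lambda+\alpha)a=0 .
\]
Apply Lemma~\ref{lem:asymptotics} to the pair $(y,a)$ and the operator $L\oplus(\lambda+\alpha)$, with $L$ restricted to functions of mean zero. We get $e^{\nu t}(y,a)\to(\psi,a_\infty)\ne0$ with $L\psi=\nu\psi$ and $0<\nu\le\lambda+\alpha$.

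If $\nu<\lambda+\alpha$, then $a_\infty=0$ and $e^{\nu t}u^\perp\rightharpoonup\psi\ne0$ in $H^1$. If $\nu=\lambda+\alpha$, then $\psi=0$ by the second part of (A4), and $e^{\nu t}u^\perp\rightharpoonup\gamma'\phi$. In both cases, we have found a silent eigenfunction with positive eigenvalue, which contradicts (A4).
\end{proof}

We verify that (A4) is generic by the usual perturbation argument; compare~\cite{Uh76}.

\begin{proposition}[Genericity]\label{pro:generic}
Fix all data except $\beta$, and assume only (A1). Then (A4) holds for all $\beta$ in a dense $G_\delta$-subset of $C^\infty(\overline\Omega_H;(0,\infty))$.
\end{proposition}
\begin{proof}
The operator $E$ maps $\Dom$ onto the functions in $\Dom$ with zero integral. By Lemma~\ref{lem:torso}, not every function is silent. Hence there is a nonzero bounded functional $F$ on $H^1(\Omega_H)$, independent of $\beta$, that vanishes on silent functions.

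Consider the set of $\beta$ for which the first $j$ positive eigenvalues are simple, no two of them differ by $\alpha$, and $F$ is nonzero on their eigenfunctions. This set is open. By Baire's theorem, it suffices to prove that it is dense. We do so by finitely many arbitrarily small perturbations $\beta+sb$, using analytic perturbation theory~\cite{Ka76}.

At a multiple eigenvalue $\lambda>0$ with orthonormal eigenfunctions $\phi_i$, the derivatives of the eigenvalue branches are the eigenvalues of the matrix $-\lambda\int b\phi_i\phi_k\dx x$. If this matrix were scalar for every $b$, then $\phi_1\phi_2=0$ and $\phi_1^2=\phi_2^2$, which is impossible. So multiple eigenvalues can be split.

Let $\lambda>0$ be simple, with eigenfunction $\phi$ and $F(\phi)=0$. By the Fredholm alternative, there is $\zeta\ne0$ with $\langle\zeta,\phi\rangle=0$ and
\[
\int_{\Omega_H}\G_m\nabla\zeta\cdot\nabla y-\lambda\beta\zeta y\dx x=F(y)\qquad\forall y\in H^1(\Omega_H).
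\]
Differentiating the eigenvalue equation and testing with $\zeta$ gives $\partial_sF(\phi)=\lambda\int b\phi\zeta\dx x$ at $s=0$. By unique continuation, $\phi\ne0$ almost everywhere, so this derivative is nonzero for some smooth $b$.

Finally, multiplying $\beta$ by a constant rescales the eigenvalues and preserves the eigenfunctions. This removes the finitely many differences equal to $\alpha$.
\end{proof}

\subsection{The Lipschitz Estimate}
We can now prove the main result.

\begin{theorem}[Lipschitz stability]\label{th:stability}
Assume (A1)--(A4). There are constants $C$ and $C_k$, $k\ge1$, such that
\begin{equation}\label{eq:main}
\max_{t_1\le t\le T}\norm{v(t)-\widetilde v(t)}_{H^2(\Omega_H)}\le C\Big(\int_{t_0}^{t_1}|\Obs v-\Obs\widetilde v|_\eta^2\dx t\Big)^{1/2}+C_k\eta^k
\end{equation}
for every beat $v$ in progress, every beat $\widetilde v$, and every electrode system satisfying \eqref{eq:electrodes}. For the full patch, $\eta=0$ and the last term is absent. The same bound holds for the heart-surface potential $Bv-B\widetilde v$ in $H^{3/2}(\Gamma_H)$.
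\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:analytic} with $t_*=t_0/2$. Fix $0<\ell<\min\{1,r_*,t_0/2,t_1-t_0\}$ and set $\tau=t_0+\ell$. By \eqref{eq:basic}, it suffices to estimate $\norm{w(\tau)}$ for $w=v-\widetilde v$. We apply Proposition~\ref{pro:alternative} with the time origin moved to $t_0$. If (b) holds, we are done, because $|w|\le1$ at real times.

Let $I=(t_0+\ell/2,\tau)$. We claim that all pairs for which (a) holds satisfy
\begin{equation}\label{eq:low}
\norm{w(\tau)}^2\le C\int_I[\Obs w]_\Sigma^2\dx t .
\end{equation}
Otherwise, there are such pairs $(v_j,\widetilde v_j)$ for which $u_j=w_j/\norm{w_j(\tau)}$ satisfies $\int_I[\Obs u_j]_\Sigma^2\dx t\to0$. By (a) and \eqref{eq:basic}, the $u_j$ are locally bounded in $\Dom$ on $\{\re t>t_0,\ |\im t|<\ell\}$. The beats are bounded by Lemma~\ref{lem:analytic}, and $\Dom$ embeds compactly into $H^1(\Omega_H)\cap C(\overline\Omega_H)$. By Montel's theorem, a subsequence of $(v_j,\widetilde v_j,u_j)$ converges locally uniformly in this space to a holomorphic $\Dom$-valued limit $(v,\widetilde v,u)$.

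The limits $v,\widetilde v$ are beats, and $v$ is in progress. Moreover, $\norm{u(\tau)}=1$ and $u'+Lu+qu=0$, with $q$ formed from $v,\widetilde v$ as in \eqref{eq:difference}. The function $u$ is silent on $I$. So is $v-\widetilde v$, because $\norm{w_j(\tau)}$ is bounded. By analyticity, both are silent for all $t>t_0$. Proposition~\ref{pro:silent} gives $u(\tau)=0$, a contradiction. This proves \eqref{eq:low}.

Under (a), we also have $\norm{w}_{L^2(I;H^1)}\le C\norm{w(\tau)}$ by \eqref{eq:basic}. Thus \eqref{eq:low} and \eqref{eq:electrodes} imply
\[
\norm{w(\tau)}\le C\Big(\int_I|\Obs w|_\eta^2\dx t\Big)^{1/2}+C\eta\norm{w(\tau)}.
\]
If $C\eta\le1/2$, the last term is absorbed. Otherwise, $\norm{w(\tau)}\le C_k\eta^k$ because $w$ is bounded. The assertion on $B$ follows from Lemma~\ref{lem:comm} and the trace theorem.
\end{proof}

\section{Convergence}
Finally, we estimate the distance between a reconstruction and the true beat. We measure it by
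\[
\operatorname{err}(V)\coloneqq\max_{t_1\le t\le T}\norm{V(t)-v(t)}+\norm{V-v}_{L^2(t_1,T;H^1(\Omega_H))},
\]
which also controls the error of the heart-surface potential in $L^2(t_1,T;H^{1/2}(\Gamma_H))$.

\begin{theorem}[Convergence of minimizers]\label{th:fem}
Assume (A1)--(A4). Let $v$ be a beat in progress, and let the data satisfy $\int_{t_0}^{t_1}|\Obs v-z|_\eta^2\dx t\le\delta^2$. Then every admissible pair satisfies
\begin{equation}\label{eq:aposteriori}
\operatorname{err}(V)\le C\big(\mathcal J(V,\mathbf j)^{1/2}+\delta\big)+C_k\eta^k\qquad\forall k\ge1 .
\end{equation}
Every minimizer $(V_h,\mathbf j_h)$ of the discrete problem satisfies
\begin{equation}\label{eq:apriori}
\operatorname{err}(V_h)\le C(\delta+h)+C_k\eta^k\qquad\forall k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
Set $\rho=\mathcal J(V,\mathbf j)^{1/2}$. For $\varphi\in H^1(\Omega_H)$, the weak residual of $V$ in \eqref{eq:mono} equals
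\[
\int_{\Omega_H}\big(\beta(\partial_tV+f(V))-\dv\mathbf j\big)\varphi+(\G_m\nabla V-\mathbf j)\cdot\nabla\varphi\dx x+\int_{\Gamma_H}(\mathbf j\cdot\n)\varphi\dx S .
\]
Its norm in $L^2(\T;H^1(\Omega_H)^*)$ is therefore at most $C\rho$. Let $\widetilde v$ solve \eqref{eq:mono} for $t>t_0/2$ with $\widetilde v(t_0/2)=V(t_0/2)$. It takes values in $[0,1]$, where $f$ is Lipschitz. The energy estimate and Gronwall's lemma give
\begin{equation}\label{eq:forward}
\max_{\overline\T}\norm{V-\widetilde v}+\norm{V-\widetilde v}_{L^2(\T;H^1)}\le C\rho .
\end{equation}

Let $\widehat v$ solve \eqref{eq:mono} for $t>T$ with $\widehat v(T)=V(T)$. By comparison, $\widehat v\ge v_*$. By \eqref{eq:forward}, Gronwall's lemma, and \eqref{eq:basic}, we have $\norm{\widetilde v(T+1)-\widehat v(T+1)}_{L^\infty}\le C\rho$. Hence there is $\rho_0>0$ such that $\rho\le\rho_0$ implies $\widetilde v(T+1)\ge(v_*+v_{\rm th})/2$. In this case, Theorem~\ref{th:stability} applies to $v$ and $\widetilde v$ with time origin $t_0/2$, final time $T+1$, and level $(v_*+v_{\rm th})/2$. By \eqref{eq:electrodes} and \eqref{eq:forward}, their data differ by at most $C(\rho+\delta)$, and \eqref{eq:aposteriori} follows.

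If $\rho>\rho_0$, then \eqref{eq:forward} and Lemma~\ref{lem:analytic} give $\operatorname{err}(V)\le C(1+\rho)\le C'\rho$. This completes the proof of \eqref{eq:aposteriori}.

By Lemma~\ref{lem:analytic} and elliptic regularity for $Lv=-v'-f(v)$, all beats are uniformly bounded in $C^2(\overline\T;H^4(\Omega_H))$. The space--time nodal interpolants of $v$ and $\G_m\nabla v$ form an admissible discrete pair. Since $R(v,\G_m\nabla v)=0$, \eqref{eq:interp} and the trace theorem bound the energy of this pair by $C(\delta+h)^2$. A minimizer has no larger energy, so \eqref{eq:apriori} follows from \eqref{eq:aposteriori}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:aposteriori} does not require global minimization. Any admissible output of a local method whose energy is $O((\delta+h)^2)$ has the accuracy \eqref{eq:apriori}.
\end{remark}

\section{Conclusion}
We proved that, for a generic nontrapping heart of nonconstant wall thickness, the pseudo-bidomain dynamics remove both the nonuniqueness and the logarithmic instability of ECGI. A local recording of a beat controls the transmembrane potential throughout the wall, and a nonconvex finite element energy recovers it with an error linear in the noise and the mesh size.

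The result has limitations. The Lipschitz constant is obtained by compactness. It is not explicit and may be very large for physiological parameters, and we have not tested the method numerically. The coefficients must be known and smooth, and the cavities must communicate with the torso, so the unknown discontinuous scars and closed cavities in the experiments of~\cite{Ha26} are not covered. Recovery variables and the full bidomain evolution also remain open. Within its scope, the analysis identifies what a learned temporal prior has to achieve for a linear rate: it suffices that the prior vanish on true beats and control the residual of the cardiac dynamics.

\end{document}
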